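# Universal low-rank matrix recovery from Pauli measurements in prime dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many Pauli measurements are needed to determine every $d\times d$ matrix of rank $r$. Known bounds have the form $rd\,\mathrm{poly}\log d$. For qubits a logarithmic factor is unavoidable, but we show that it disappears when $d$ is prime.

In prime dimension we give explicit universal sets of exactly $4r(d-r)$ Pauli measurements, the minimum possible for any linear measurements. From another explicit set, of size less than $8rd$, nuclear-norm minimization recovers every density matrix of rank $r$. A random set is universal after $(2+\varepsilon)d\ln d+O(rd)$ measurements. For fixed $r$, with high probability it becomes universal at the very step when every coset of a maximal commuting family has been sampled $2r$ times. All of these results concern noiseless data. The proofs reduce the problem modulo $d$, and then use the polynomial method.

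## 1 Introduction

A set of linear measurements is *universal for rank $r$* if no two $d\times d$ complex matrices of rank at most $r$ produce the same data. Liu [1] showed that $O(rd\log^6 d)$ random Pauli measurements are universal, strengthening a result of Gross [2] about one fixed matrix. (See [3] for a recent survey.) His proof establishes the restricted isometry property (RIP), and works for any orthogonal basis of unitary matrices. It therefore treats the Pauli operators of $n$ qubits and the Pauli ("clock and shift") operators of one $d$-level system alike. He also remarks that large commuting families of Pauli operators can make recovery fail.

In this paper we ask whether universality itself requires the logarithmic factors, whether this depends on the arithmetic of $d$, and whether commuting families are the only obstacle. For sparse vectors the arithmetic does matter. In prime dimension, any $2s$ Fourier coefficients determine an $s$-sparse vector [4], because of Chebotarëv's theorem and the uncertainty principle of Tao [5].

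We prove a non-commutative version of that uncertainty principle, with rank in place of sparsity. It gives universal Pauli sets of the smallest conceivable size. We then find the number of random Pauli measurements needed in prime dimension. It is $\Theta(rd+d\log d)$, so there is no logarithmic overhead once $r\ge\log d$. For fixed $r$, commuting families and their cosets account exactly for the threshold. In the setting of quantum state tomography, we show that $O(rd)$ fixed Pauli measurements allow recovery by convex programming, and even by linear algebra. No improvement of the RIP could give these results, since the RIP requires $\Omega(rd\log(d/r))$ Pauli measurements.

Universal sets of size $4r(d-r)$ were known when the measurement matrices can be designed freely [6, 7, 8], as were $O(rd)$ such measurements that allow convex recovery of positive matrices [9]. A band of matrix entries determines a generic low-rank state, but not every one [10, 11]. The smallest Pauli sets for pure states are known for two and three qubits [12, 13]. Supports of Pauli coefficients of rank-one matrices in prime dimension were studied in [14]. To our knowledge, no universal Pauli sets of size $O(rd)$ were known for $r\ll d$.

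Our proofs borrow several ideas. Reduction modulo $1-e^{2\pi i/d}$ comes from proofs of Chebotarëv's theorem [5, 15]. The final count in Theorem 2.1 is the one behind Roth's array codes [6]. Lemma 3.2 uses the Wronskian argument of Guruswami and Kopparty [16]. Lemma 4.1 is a relative of a theorem of Szőnyi and Weiner on low-weight codewords [17], and its proof follows the method of Stöhr and Voloch [18]. Lemma 4.4 combines double sampling [19] with the zero-pattern bound of Rónyai, Babai and Ganapathy [20].

Section 2 states the results. Section 3 treats the explicit sets, section 4 treats random sets, and section 5 lists open questions. The lower bound for qubits is proved in section A.

**Notation:** Except when we discuss qubits, $d$ is an odd prime and $\omega=\exp(2\pi i/d)$. Coordinates are indexed by $\mathbb F_d$. The Fourier transform is $(F\psi)(y)=\sum_x\omega^{xy}\psi(x)$, and $\|\cdot\|_*$ is the nuclear norm. We write $\Delta q(x)=q(x+1)-q(x)$ and $(e)_j=e(e-1)\cdots(e-j+1)$. A *line* is an affine line in $\mathbb F_d^2$, and the lines $\{a\}\times\mathbb F_d$ are *vertical*. "With high probability" refers to the limit $d\to\infty$.

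## 2 Our Results

The Pauli operators are $W_{a,b}|x\rangle=\omega^{bx}|x+a\rangle$, for $(a,b)\in\mathbb F_d^2$. After scaling by $1/\sqrt d$, they form an incoherent orthonormal basis in the sense of [1]. The product $W_vW_w$ is a power of $\omega$ times $W_{v+w}$. The Pauli coefficients of a matrix $M$ are
$$c_M(a,b)=\operatorname{tr}(W_{a,b}M)=\sum_x\omega^{bx}M_{x,x+a}.\tag{1}$$
A set $S\subseteq\mathbb F_d^2$ is universal for rank $r$ exactly when no nonzero $M$ of rank at most $2r$ has $c_M=0$ on $S$. We assume $2r\le d$.

There are two simple necessary conditions. First, the matrices of rank at most $2r$ form an algebraic cone of dimension $4r(d-r)$. Hence any universal family of linear measurements has at least $4r(d-r)$ members.

Second, $S$ must contain $2r$ points of every line. The lines through the origin are the maximal commuting families, and the other lines are their cosets. Each line is the support of $c_M$ for some rank-one $M$. For a vertical line take a matrix unit, and for $b=\theta a+\sigma$ take $M_{x,y}=\omega^{\theta(x^2-y^2)/2-\sigma x}$. Conjugation by Pauli operators multiplies $c_M$ by arbitrary characters, so each line supports $d$ independent rank-one matrices. Some nonzero combination of $2r$ of them has vanishing coefficients at any $2r-1$ given points.

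### 2.1 Universal Sets of Minimum Size

**Theorem 2.1.** *Let $1\le k\le d$. Suppose $S$ contains $k$ vertical lines, and at least $k$ points of every other vertical line. If $M\ne0$ and $c_M=0$ on $S$, then $\operatorname{rank}M>k$.*

*In particular, for $k=2r$, every choice of $k$ vertical lines and $k$ points on each of the others is a universal set for rank $r$, of size exactly $4r(d-r)$.*

This contains an uncertainty principle. If $M\neq 0$ and $c_M$ is supported in $A\times B$, then
$$\operatorname{rank}M+\max(|A|,|B|)\ge d+1.$$
For diagonal $M$, this is Tao's inequality $|\operatorname{supp}\psi|+|\operatorname{supp}F\psi|\ge d+1$.

### 2.2 Random Pauli Measurements

List the points of $\mathbb F_d^2$ in uniformly random order. Let $\tau_r$ be the least $m$ such that the first $m$ points are universal for rank $r$. Let $\tau'_r$ be the least $m$ such that they include $2r$ points of every line. We have seen that $\tau_r\ge\tau_r'$.

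**Theorem 2.2.** *(a) For every $\varepsilon>0$ there is a constant $C$ such that, with high probability and uniformly in $r$,*
$$\max\{(2-\varepsilon)d\ln d,\ 4r(d-r)\}\le\tau_r\le(2+\varepsilon)d\ln d+Crd.$$
*(b) For fixed $r$, we have $\tau_r=\tau'_r$ with high probability.*

Thus the threshold is $(2+o(1))d\ln d$ for all $r=o(\log d)$, and it is $\Theta(rd)$ for $r\ge\log d$.

### 2.3 Applications

In tomography $M$ is positive semidefinite, and this makes efficient reconstruction possible. Suppose $4r-1\le d$, and put
$$J=\{-(2r-1),\dots,2r-1\},\qquad S_r=(J\times\mathbb F_d)\cup(\mathbb F_d\times J).$$
Then $|S_r|<8rd$. Since $S_r=-S_r$, the data of a Hermitian matrix amount to $|S_r|$ real numbers.

**Theorem 2.3.** *Every positive semidefinite $M$ of rank at most $r$ is the unique solution of*
$$\min_{X\in\mathbb C^{d\times d}}\|X\|_*\quad\text{such that } c_X=c_M\text{ on }S_r.$$
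*It is also the only positive semidefinite matrix with these data, and it can be computed from them by solving polynomially many linear systems.*

The program is the Dantzig selector of [1] with zero tolerance. For qubits, no choice of measurements or algorithm achieves $O(rd)$ when $r\ll d$.

**Proposition 2.4.** *Let $d=2^n$, and let $r\le d/2$ be a power of two. A set of $n$-qubit Pauli operators that distinguishes all density matrices of rank $r$ has at least $(d+1)(r\log_2(2d/r)-1)$ non-identity elements.*

We make no claim about stability under noise, and the RIP is in fact unavailable at these sizes. A matrix supported on one cyclic diagonal has rank equal to its number of nonzero entries, and by (1) it is seen only by one vertical line. So for $r\ge2$, the RIP forces $\Omega(r\log(d/r))$ points on each vertical line, by the standard lower bound for sparse vectors [21, Ch. 10].

## 3 Proofs for the Explicit Sets

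### 3.1 Overview

Fix an extension $|\cdot|_d$ of the $d$-adic absolute value to $\mathbb C$. Let $\mathcal O=\{z:|z|_d\le1\}$, and let $\mathbb K$ be its residue field. This field is algebraically closed of characteristic $d$, so $\omega$ maps to $1$.

The *reduction* $\bar\psi$ of a nonzero complex vector or matrix is obtained by dividing by an entry of largest absolute value, and passing to $\mathbb K$. It is nonzero, and well defined up to a scalar. Reduction cannot enlarge the support or the rank. We identify functions on $\mathbb F_d$ or $\mathbb F_d^2$ with polynomials of degree less than $d$ in each variable.

**Lemma 3.1.** *Every nonzero $\psi\in\mathbb C^d$ satisfies $\deg\bar\psi+\deg\overline{F\psi}\le d-1$.*

We use this to prove both Theorem 2.1 and the next lemma. A *window* is a cyclic interval of length $2r$ in $\mathbb F_d$.

**Lemma 3.2.** *Let $U\subseteq\mathbb C^d$ be a subspace. If the restrictions of $U$ and of $FU$ to every window have dimension at most $r$, then $\dim U\le4r-2$.*

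Granting these results, we prove Theorem 2.3. Put $M'=FMF^*$, so that $M'_{y+b,y}=\sum_a\omega^{-ya}c_M(a,b)$. By this identity and (1), the data determine the principal submatrices $M_I$ and $M'_I$ for every window $I$. Hence they determine the subspace
$$U=\{\psi:\ \psi|_I\in\operatorname{range}M_I\ \text{ and }\ (F\psi)|_I\in\operatorname{range}M'_I\ \text{ for all windows } I\}.$$
By Lemma 3.2, $\dim U\le4r-2$.

If $X=BB^*$, then the restriction of $\operatorname{range}X$ to $I$ equals $\operatorname{range}X_I$. So every positive semidefinite matrix with the given data, including $M$, has its range in $U$. By Theorem 2.1 with $k=4r-1$, at most one matrix with range in $U$ fits the data. This proves uniqueness, and shows that $M$ can be found by computing $U$ and solving a linear system.

Finally, $(0,0)\in S_r$, so any feasible $X$ has $\|X\|_*\ge\operatorname{tr}X=\|M\|_*$. Equality forces $X$ to be positive semidefinite, and hence $X=M$. ∎

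### 3.2 Proof of Lemma 3.1 (degrees and the Fourier transform)

Scale $\psi$ so that its largest entry has absolute value $1$. Let $\pi=\omega-1$, so $|\pi|_d<1$. Write $\omega^y=1+\pi[y]$, where $[y]=1+\omega+\dots+\omega^{y-1}$ maps to $y$ in $\mathbb K$. Then
$$(F\psi)(y)=\sum_{j=0}^{d-1}\mu_j\pi^j[y]^j,\qquad\mu_j=\sum_{x=0}^{d-1}\binom xj\psi(x)\in\mathcal O.$$
Let $j_0=d-1-\deg\bar\psi$. A polynomial of degree exactly $d-1$ has nonzero sum over $\mathbb F_d$, so $|\mu_{j_0}|_d=1$. Every coefficient $\mu_j\pi^j$ with $j>j_0$ is therefore strictly smaller than $\mu_{j_0}\pi^{j_0}$.

Divide by a largest coefficient and pass to $\mathbb K$. The result is a nonzero polynomial in $y$ of degree at most $j_0<d$. It is nonzero as a function, so it is the reduction of $F\psi$. ∎

### 3.3 Proof of Theorem 2.1 (the uncertainty principle)

Let $n=d-k$, and let $A$ index the $n$ vertical lines other than the $k$ given ones. By (1), $M_{x,x+a}=0$ for $a\notin A$.

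For $a\in A$, put $h_a(x)=\bar M_{x,x+a}$. The Fourier transform of this diagonal of $M$ has at least $k$ zeros. If it is nonzero, its reduction has degree at least $k$. By Lemma 3.1, we can therefore write $h_a(x)=\sum_{j<n}h_{a,j}x^j$.

Let $\bar M$ act on polynomials $q$ of degree less than $d$. Taylor's formula gives
$$(\bar Mq)(x)=\sum_{a\in A}h_a(x)q(x+a)=\sum_{i<d,\ j<n}\alpha_{ij}\,x^jq^{(i)}(x),\qquad\alpha_{ij}=\frac1{i!}\sum_{a\in A}h_{a,j}a^i.$$
For each $j$ such that some $h_{a,j}\ne0$, the least $i$ with $\alpha_{ij}\ne0$ is less than $n$, by the Vandermonde determinant.

Let $s=\max\{j-i:\alpha_{ij}\ne0\}$ and $s_+=\max(s,0)$. A pair $(i,j)$ attaining this maximum has the least possible $i$ for its $j$. So both $i<n$ and $i+s<n$. Consequently
$$\bar Mx^e=\chi(e)\,x^{e+s}+(\text{lower powers}),\qquad\chi(e)=\sum_i\alpha_{i,i+s}\,(e)_i,$$
where $\chi$ is a nonzero polynomial of degree at most $n-1-s_+$. (If $e+s<0$, every term of $\chi(e)$ vanishes.)

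Among the integers $0\le e<d-s_+$, at least $(d-s_+)-(n-1-s_+)=k+1$ have $\chi(e)\ne0$. The corresponding polynomials $\bar Mx^e$ have distinct degrees less than $d$, so they are independent functions. Hence $\operatorname{rank}M\ge\operatorname{rank}\bar M\ge k+1$. ∎

### 3.4 Proof of Lemma 3.2 (subspaces of small rank on every window)

For a subspace $V\subseteq\mathbb C^d$, let $\bar V$ be the image of $V\cap\mathcal O^d$ in $\mathbb K^d$. Then $\dim\bar V=\dim V$. Indeed, multiply a basis matrix by the inverse of a maximal square submatrix of largest determinant. By Cramer's rule, the new basis has entries in $\mathcal O$ and contains an identity block.

Let $P$ be the space of polynomials of degree at most $(d-1)/2$. We claim that $\dim(\bar U\cap P)\le2r-1$. Otherwise, choose monic $q_1,\dots,q_{2r}$ in this intersection, with distinct degrees $e_i$, and form
$$D(x)=\det[q_i(x+j)]=\det[\Delta^jq_i(x)],\qquad0\le j<2r.$$
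Its leading coefficient is the Vandermonde determinant $\det[(e_i)_j]\ne0$, and its degree is at most $\sum e_i<rd$. But at each $x\in\mathbb F_d$ the matrix has rank at most $r$, so $D$ vanishes there to order at least $r$. This is a contradiction. In the same way, $\dim(\overline{FU}\cap P)\le2r-1$.

Now lift a basis of a complement of $\bar U\cap P$ in $\bar U$, and let $V\subseteq U$ be the span of the lifts. Then $\bar V$ is that complement, so every nonzero $\psi\in V$ has $\deg\bar\psi>(d-1)/2$. By Lemma 3.1, $\overline{FV}\subseteq\overline{FU}\cap P$. Thus $\dim V\le2r-1$, and $\dim U\le4r-2$. ∎

## 4 Proof of the Threshold for Random Pauli Measurements

### 4.1 Overview

We now prove Theorem 2.2. Put $k=2r$. Call a nonzero function $f:\mathbb F_d^2\to\mathbb K$ *thin* if its translates span a space of dimension at most $kd$.

If $M\ne0$ has rank at most $k$, then the reduction $f$ of $c_M$ is thin. Indeed, the matrices $W_wM$ span a space of dimension at most $kd$. So the matrix $[\operatorname{tr}(W_vW_wM)]_{v,w}$ has rank at most $kd$, and it reduces to $[f(v+w)]_{v,w}$.

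A large support is easy to hit by random sampling. We will show that a small support lies on a few lines, and that only $O(k)$ parameters per line are needed to describe $f$. Given a family of lines, call a point *private* if it lies on exactly one of them.

**Lemma 4.1.** *Let $0<\delta\le1/10$ and $k\le\delta d$. Let $f$ be thin, with $|\operatorname{supp}f|\le\delta^2d^2/2$. Then $\deg f\le d+k-2$. Moreover, $\operatorname{supp}f$ is covered by $t\le\delta d$ lines, each of which has at least $d-t-k$ private points in $\operatorname{supp}f$.*

**Lemma 4.2.** *Let $\Omega$ be a union of $t\le d/2$ lines. Take $2kt$ variables of weight $t$, and $2k$ variables of each weight $1,\dots,t-1$. There are polynomials $(g_v)_{v\in\Omega}$ over $\mathbb K$ in these variables, of weighted degree at most $2t$, such that every thin $f$ supported in $\Omega$ has the form $f(v)=g_v(z)$ for some $z$.*

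**Lemma 4.3.** *In Lemma 4.1, suppose that $k$ and $C$ are fixed, $t\le(\ln d)^C$, and $d$ is large. Then $f$ vanishes at fewer than $k$ private points of each of the $t$ lines.*

It is convenient to let samples arrive at each point of the plane as independent Poisson processes of rate $1/d$. Let $S(\lambda)$ be the set of points sampled by time $\lambda$. The order of first arrival is uniformly random.

**Lemma 4.4.** *Let $\Omega\subseteq\mathbb F_d^2$. Let $(g_v)_{v\in\Omega}$ be polynomials over any field, of weighted degree at most $D$ in variables of positive weights $w_i$. Let $0<\gamma\le1$. The probability that $S(\lambda)$ misses some set $\{v:g_v(z)\ne0\}$ of size at least $N$ is at most*
$$\prod_i\Bigl(1+\frac D{\gamma w_i}\Bigr)\exp\Bigl(-\frac\lambda d\bigl(N-4\gamma|\Omega|\bigr)\Bigr).$$

We prove these lemmas later. Assume $k\le\delta d$, and suppose that $c_M$ vanishes on $S(\lambda)$ for some nonzero $M$ of rank at most $k$.

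First suppose $|\operatorname{supp}c_M|>\delta^2d^2/2$. The coefficients of $M$ are quadratic in the $2kd$ entries of a rank factorization. By Lemma 4.4 over $\mathbb C$, with $\gamma=\delta^2/16$, this case has probability at most
$$(1+32/\delta^2)^{2kd}\exp(-\delta^2\lambda d/4).\tag{2}$$

Otherwise, Lemma 4.1 applies to the reduction $f$, whose support is also missed by $S(\lambda)$. For the polynomials of Lemma 4.2, the product in Lemma 4.4 is at most
$$(3/\gamma)^{2kt}\prod_{e=1}^t\Bigl(\frac{3t}{\gamma e}\Bigr)^{2k}\le(5/\gamma)^{4kt},$$
since $t^t/t!\le\exp(t)$. (Without the weights, this step would cost a logarithmic factor.) Take $N=t(d-t-k)$, and sum over the at most $(6d^2/t)^t$ families of lines. The case of $t$ lines has probability at most
$$\Bigl[\frac{6d^2}t\Bigl(\frac5\gamma\Bigr)^{4k}\exp\Bigl(-\lambda\Bigl(1-\frac{t+k}d-4\gamma\Bigr)\Bigr)\Bigr]^t.\tag{3}$$

**The upper bound in (a).** Choose $\delta\le1/10$ with $(1-7\delta)(2+\varepsilon)\ge2+\varepsilon/2$. Let $m=(2+\varepsilon)d\ln d+Crd$, with $C$ large in terms of $\delta$. We may assume $m\le d^2$, which gives $k\le\delta d$.

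Take $\lambda=(1-\delta)m/d$ and $\gamma=\delta$. Then (2) is at most $\exp(-d)$, and the bracket in (3) is at most $6d^{-\varepsilon/2}$. So $S(\lambda)$ is universal with high probability. Also $|S(\lambda)|\le m$ with high probability.

**The lower bound in (a).** Fix $k$. Let $\Lambda(\lambda)$ be the expected number of lines that have fewer than $k$ points in $S(\lambda)$. For $\lambda=\Theta(\ln d)$,
$$\Lambda(\lambda)\sim d^2\exp(-\lambda)\,\lambda^{k-1}/(k-1)!.$$
Choose $\lambda_0\sim2\ln d$ with $\Lambda:=\Lambda(\lambda_0)=\ln\ln d$, and put $\lambda_1=3\ln d$.

Deleting $j$ points from a line multiplies its probability of having fewer than $k$ sampled points by at most $\exp(\lambda j/d)$. Two lines share at most one point, so at time $\lambda_0$ the number of deficient lines has variance at most $\Lambda+o(\Lambda^2)$. With high probability, there is thus a deficient line at time $\lambda_0$, and none at time $\lambda_1$. Since $|S(\lambda_0)|\sim2d\ln d$ with high probability, the case $k=2$ gives $\tau_r\ge\tau_1'\ge(2-\varepsilon)d\ln d$ for all $r$.

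**Part (b).** Let $S_*$ consist of the first $\tau_r'$ points. We have just shown that $S(\lambda_0)\subseteq S_*\subseteq S(\lambda_1)$ with high probability.

Apply (2) and (3) at time $\lambda_0$, with $\delta=1/10$ and $\gamma=1/\lambda_0$. The bound (2) tends to zero. Since $d^2\exp(-\lambda_0)\le\Lambda$, the bracket in (3) is $O((\ln d)^{4k+1}t^{-1}d^{3t/d})$. For large $d$ and $3\le t\le d/10$ we have $d^{3t/d}\le\sqrt t$, because $(\ln t)/t$ is decreasing. So all $t>T:=(\ln d)^{8k+3}$ together contribute $o(1)$.

Any remaining failure of $S_*$ involves $t\le T$ lines. By Lemma 4.3, each of them has fewer than $k$ private points in $S_*$, and hence in $S(\lambda_0)$. Each also has at least $k$ points in $S_*$, so some intersection point lies in $S(\lambda_1)$. These events concern disjoint sets of points. Their total probability is at most
$$\sum_{t\le T}\frac{(\Lambda\exp(\lambda_0T/d))^t}{t!}\cdot\frac{T^2\lambda_1}d\le\frac{\exp(2\Lambda)\,T^2\lambda_1}d=o(1).\qquad∎$$

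### 4.2 Proof of Lemma 4.1 (covering a small support by lines)

Let $x^iy^j$ be the leading monomial of $f$ in a graded monomial order. The differences $\Delta_x^{i'}\Delta_y^{j'}f$, for $i'\le i$ and $j'\le j$, have distinct leading monomials. Hence $(i+1)(j+1)\le kd$. Together with $(d-1-i)(d-1-j)\ge0$, this gives $\deg f\le d+k-2$.

Let $g\in\mathbb K[x,y]$ be a nonzero polynomial of least degree $t$ that vanishes on $\operatorname{supp}f$. Minimality gives $\binom{t+1}2\le|\operatorname{supp}f|$, so $1\le t\le\delta d$. Since $gf$ vanishes on $\mathbb F_d^2$, division by $\xi=x^d-x$ and $\eta=y^d-y$ gives
$$gf=\alpha\xi+\beta\eta,\qquad\deg\alpha,\ \deg\beta\le t+k-2.$$

Let $h$ be an irreducible factor of $g$, of degree $s$. We will show that $s=1$. Note that $h$ does not divide both $\alpha$ and $\beta$, since otherwise $g/h$ would vanish on $\operatorname{supp}f$.

Work in the function field of the curve $h=0$, with the derivation $\partial=h_y\partial_x-h_x\partial_y$. Put $G=\alpha h_y-\beta h_x$ and $H=\alpha\,\partial\beta-\beta\,\partial\alpha$. Differentiating $\alpha\xi+\beta\eta=0$ gives $(\partial\alpha)\xi+(\partial\beta)\eta=G$. Therefore
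$$H\xi=-\beta G,\qquad H\eta=\alpha G.\tag{4}$$

Suppose $H\ne0$. As $s<d$, there is $\theta\in\mathbb F_d$ such that the top-degree form of $h$ is nonzero at $(-\theta,1)$. Then $z=x+\theta y$ has degree $s$ as a function on the curve, so $z^d-z$ has degree $ds$. But by (4), $z^d-z=(\theta\alpha-\beta)G/H$ is a ratio of polynomials of degree less than $3t+2k<d$. By Bézout's theorem its degree is less than $ds$, a contradiction.

So $H=0$, and then $G=0$ by (4). By symmetry, assume $\beta\ne0$ on the curve. Since $0<s<d$, the partial derivatives of $h$ do not both vanish there, so $G=0$ forces $h_y\ne0$. Thus $dy/dx=-h_x/h_y=-\alpha/\beta$, and $H=0$ says that $d^2y/dx^2=0$.

Expand $y=\sum_i y_i(x-x_0)^i$ at a point where $h_y\ne0$. We get $y_i=0$ for $2\le i<d$. So the tangent line meets the curve with multiplicity at least $d>s$, and the curve must be that line.

We now have $g=\ell_1\cdots\ell_t$, with linear factors. By minimality, $f_i=f\prod_{j\ne i}\ell_j$ is a nonzero function on $\mathbb F_d^2$, and $\deg f_i\le d+k+t-3$. It is supported on the points of $\operatorname{supp}f$ where $\ell_i$ is the only factor that vanishes.

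If $f_i$ has $N$ nonzero values, then multiplying by $N-1$ suitable linear polynomials leaves a function supported at one point. Such a function has degree $2d-2$. Hence $N\ge d-t-k+2$. In particular $N\ge2$, so $\ell_i=0$ is a line of $\mathbb F_d^2$. ∎

### 4.3 Proof of Lemma 4.2 (parametrizing thin functions)

Thinness is preserved by linear changes of coordinates, so we may assume that none of the lines is a row $y=\text{const}$. Each row then has at most $t$ points in $\Omega$.

Let $R=\mathbb K[u]/(u^d)$. In this ring $(1+u)^d=1$, and the powers $(1+u)^x$, for $x\in\mathbb F_d$, form a basis. Encode $f$ as the vector $\Phi\in R^d$ with entries
$$\Phi(y)=\sum_xf(x,y)(1+u)^x.$$
The coefficient of $u^e$ is $\sum_xf(x,y)\binom xe$. By interpolation, the values of $f$ in row $y$ are linear combinations of the coefficients with $e<t$. These combinations depend only on $\Omega$.

The span of the translates of $f$ corresponds to the $R$-module $E$ generated by the differences $\Delta^j\Phi$ in the variable $y$. By the Smith normal form, $R^d$ has a basis $\mathbf b_1,\dots,\mathbf b_d$ such that
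$$E=\bigoplus_iR\,u^{\nu_i}\mathbf b_i,\qquad0\le\nu_1\le\dots\le\nu_d\le d,\qquad\sum_i(d-\nu_i)\le kd.\tag{5}$$
At most $2k$ of the $\nu_i$ are less than $t$. So the image $E'$ of $E$ in $(R/u^t)^d$ satisfies $\dim E'/uE'\le2k$.

The operator $\Delta$ is nilpotent, so $\Delta^{2k}E'\subseteq uE'$. By Nakayama's lemma, $\Phi,\dots,\Delta^{2k-1}\Phi$ generate $E'$. We obtain a recurrence
$$\Delta^{2k}\Phi\equiv\sum_{j<2k}\Bigl(\sum_{e=1}^{t-1}c_{j,e}u^e\Bigr)\Delta^j\Phi\pmod{u^t}.$$

As variables, take the $c_{j,e}$, with weight $e$, and the $2kt$ coefficients of the initial values $(\Delta^j\Phi)(0)$ modulo $u^t$, with weight $t$. Let $Q$ be the companion matrix of the recurrence. The vector $(\Delta^j\Phi(y))_{j<2k}$ is $(I+Q)^y$ times its initial value. The coefficient of $u^e$ in $(I+Q)^y$ is weighted homogeneous of degree $e$. So every coefficient of $\Phi(y)$ modulo $u^t$, and hence every value of $f$, is given by a fixed polynomial of weighted degree at most $2t$. ∎

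### 4.4 Proof of Lemma 4.3 (functions supported on very few lines)

Choose coordinates so that the line of interest is vertical and no line is a row. Write the lines as $x=\theta_iy+\sigma_i$.

The restriction of $f_i$ to its line is $\sum_xf_i(x,y)$. This is minus the coefficient of $x^{d-1}$ in $f_i$, so it has degree at most $k+t-2$. Dividing by the other linear factors, we see that on the private points of line $i$, the function $f$ equals a nonzero rational function $\rho_i(y)$ of degree at most $k+t$. Outside the at most $t^2$ rows that contain an intersection point,
$$\Phi(y)=\sum_i\rho_i(y)(1+u)^{\theta_iy+\sigma_i}.$$
Let $\Psi(y)=\sum_{i:\theta_i=0}\rho_i(y)(1+u)^{\sigma_i}$ be the contribution of the vertical lines.

By (5), $\nu_1+\dots+\nu_{k+1}\ge d$. So every $(k+1)\times(k+1)$ minor of a matrix with columns in $E$ is zero. In particular,
$$\det[\Phi(y_i+z_j)]_{0\le i,j\le k}=0\qquad\text{for all }y_i,z_j\in\mathbb F_d.$$

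Expand this determinant into $(\ln d)^{O(1)}$ multiples of powers of $1+u$. The terms that use only vertical lines have constant exponents, and they sum to $\det[\Psi(y_i+z_j)]$. Every other exponent is a nonconstant affine function of the $y_i$ and $z_j$. For random $y_i$ and $z_j$, with probability $1-(\ln d)^{O(1)}/d$, no exceptional row occurs and the two kinds of exponents are disjoint. In that case $\det[\Psi(y_i+z_j)]=0$.

This last determinant is a rational function of degree $(\ln d)^{O(1)}$, so it vanishes identically, by the Schwartz–Zippel lemma. Differentiate it $i$ times in each $y_i$ and $j$ times in each $z_j$, and set $y_i=y$, $z_j=0$. We get
$$\det[\Psi^{(i+j)}(y)]_{0\le i,j\le k}=0.\tag{6}$$

Suppose that some vertical $\rho_i$ has a pole, or is a polynomial of degree at least $k$. Expand $\Psi$ at that pole, or at infinity, respectively. The leading term is $\kappa\,(y-y_*)^e$, where $-k-t\le e<0$ or $k\le e\le k+t$. Here $\kappa$ is a nonzero combination of at most $t$ powers of $1+u$. By interpolation it is not divisible by $u^t$, so $\kappa^{k+1}\ne0$ in $R$.

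Using $(e)_{i+j}=(e)_i(e-i)_j$, the leading coefficient in (6) is
$$\kappa^{k+1}\det[(e)_{i+j}]=\pm\kappa^{k+1}\prod_{i=0}^ki!\,(e)_i\ne0.$$
This is a contradiction. So each vertical $\rho_i$ is a nonzero polynomial of degree less than $k$, and has fewer than $k$ zeros. ∎

### 4.5 Proof of Lemma 4.4 (sampling a polynomial family)

Consider any list of $s$ samples in $\Omega$. A *pattern* is the set of those samples $v$ with $g_v(z)\ne0$, for some $z$. To a pattern $P$ associate the polynomial $\prod_{v\in P}g_v$. It is nonzero at a point with pattern $P'$ exactly when $P\subseteq P'$, so these polynomials are linearly independent. The number of patterns is therefore at most the number of monomials of weighted degree at most $sD$. This is at most
$$\exp(\gamma s)\prod_i\bigl(1-\exp(-\gamma w_i/D)\bigr)^{-1}\le\exp(\gamma s)\prod_i\Bigl(1+\frac D{\gamma w_i}\Bigr).\tag{7}$$

Colour the samples in $\Omega$ up to time $\lambda$ red, and add an independent blue copy of the process. Let $Y$ be the sum of $2^{|P|}$ over the patterns $P$ of the combined sample that are entirely blue.

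Given the combined sample, the colours are fair coin flips. So $\mathbb EY$ is the expected number of patterns. Here $s$ is Poisson with mean $2\lambda|\Omega|/d$, so in (7) we have $\mathbb E\exp(\gamma s)\le\exp(4\gamma\lambda|\Omega|/d)$.

On the other hand, suppose the red samples miss a support of size at least $N$. The number $B$ of blue samples in that support is Poisson with mean at least $\lambda N/d$. We have $Y\ge2^B$ and $\mathbb E\,2^B\ge\exp(\lambda N/d)$. So the probability in question is at most $\exp(-\lambda N/d)\,\mathbb EY$. ∎

## 5 Outlook

In prime dimension, Pauli measurements identify low-rank matrices as economically as any linear measurements can. The main tool was reduction modulo $d$, which turns the Pauli operators into translations acting on polynomials.

Several questions remain open. Theorems 2.1 and 2.2 give uniqueness, but we have an efficient algorithm only in the setting of Theorem 2.3. We have not bounded the condition numbers of our sets, and the freedom of choice in Theorem 2.1 may help there. For $\log d\ll r\ll d$, we do not know whether $\tau_r\sim4rd$. Finally, we do not know whether some set of qubit Pauli operators attains the bound in Proposition 2.4 up to a constant factor.

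## A Proof of Proposition 2.4 (a lower bound for qubits)

Add the identity to the measured set $S$. The non-identity Pauli operators split into $d+1$ commuting classes of size $d-1$ [22]. Up to signs and a change of basis, each class together with the identity is $\{Z^b:b\in\mathbb F_2^n\}$, where $Z^b=\operatorname{diag}((-1)^{b\cdot x})$.

Write $r=2^s$. Let $A\subset\mathbb F_2^n$ be an affine subspace of codimension $s+1$ that does not contain $0$. Then $\sum_{b\in A}Z^b$ is traceless, and has $2r$ nonzero diagonal entries of equal magnitude. So it is a multiple of the difference of two density matrices of rank $r$, and $S$ must meet $A$. The set $S$ also meets every $A$ that contains $0$.

Now partition $\mathbb F_2^n$ into $r$ cosets of a subspace of codimension $s$. Within each coset, $S$ meets every affine hyperplane. It therefore lies in no hyperplane of the coset, and has at least $n-s+1$ points there. So each class contains at least $r\log_2(2d/r)-1$ non-identity elements of $S$. ∎
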